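# A short analysis of the greedy algorithm for polymatroid congestion games

Claude

*Autonomous unpublished manuscript*

## Abstract

Harks, Oosterwijk and Vredeveld gave a greedy $H_{\mathrm{rk}}$-approximation for the social optimum of a polymatroid congestion game with non-decreasing costs, where rk is the total rank. We give a shorter proof that rests on one subadditivity inequality and uses no exchange argument. It also improves the ratio to $H_d$, where $d\le \mathrm{rk}$ is the largest possible load of a resource. With $m$ resources and a covering oracle of complexity $T$, the running time is $O(m^2\mathrm{rk}^2+m\,\mathrm{rk}\,T)$. The bound $O(m^2\mathrm{rk}^2Q)$ stated in their manuscript, where $Q$ is the time of one value query, relies on an incorrect implementation of that oracle. We recover this bound, with ratio $H_{\mathrm{rk}}$, for a small modification of the algorithm. This last result uses a known submodular minimization routine and assumes $Q\ge m$, the time to read a query.

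*Keywords:* Congestion game, Greedy algorithm, Polymatroid, Harmonic number

## 1. Introduction

In a congestion game [10], players share resources whose costs depend on their loads. In a *polymatroid* congestion game, each player chooses an integral base of a polymatroid on the resources. Singleton, spanning tree and matroid congestion games are special cases. Ackermann et al. [1] asked how well the social cost of matroid games can be minimized when costs are non-decreasing but not convex.

The main theorem of Harks, Oosterwijk and Vredeveld [7, Theorem 1] states that a greedy algorithm achieves the ratio $H_{\mathrm{rk}}$ for all polymatroid games, in time $O(m^2\mathrm{rk}^2Q)$. This note gives a simpler proof. Numbered statements of [7] refer to the authors' manuscript, which we have not compared with the journal version.

### 1.1. Our Results

Theorem 1 shows that the algorithm of [7], given a covering oracle of complexity $T$, has ratio $H_d\le H_{\mathrm{rk}}$ and running time $O(m^2\mathrm{rk}^2+m\,\mathrm{rk}\,T)$. The proof in [7] transforms the current strategy profile into an auxiliary base by repeated exchanges and shows that this process terminates. It then averages over that base and estimates a double sum. We need no auxiliary base. The slack of the polymatroid constraints is subadditive, and this alone shows that enough cheap steps are available (Lemma 1). The ratio follows by counting entries of a sorted list. This proof uses no outside results.

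Putting $T=O(mQ)$ in Theorem 1 gives the time bound of [7]. However, the procedure offered there for $T=O(mQ)$ is incorrect, and with it the theorem fails on two resources. Section 4 gives the counterexample and a repair. Theorem 2 shows that a variant with fewer step sizes has ratio $H_{\mathrm{rk}}$ and runs in time $O(m^2\mathrm{rk}^2Q)$, provided that $Q\ge m$. It uses submodular minimization only to test feasibility. For the unmodified algorithm, our bound on the number of value queries is $O(m^2\mathrm{rk}^2\log\mathrm{rk})$.

### 1.2. Literature review

*Computing a social optimum.* Convex costs can be minimized exactly [6]. For non-decreasing costs, Harks and von Falkenhausen [8] gave an $H_n$-approximation for singleton games with $n$ players, together with a logarithmic hardness bound. Algorithm 1 below is due to [7].

*Greedy covering.* Our counting argument is a form of Chvátal's charging argument for set cover [3]. Lemma 1 is a quantitative version of the usual uncrossing of tight sets [4]. Wolsey [14] extended Chvátal's bound to submodular cover by linear programming duality. Encoding our problem as submodular cover on resource–load pairs and applying his theorem also yields $H_d$, for a different greedy rule. What we add is a direct proof for the algorithm of [7].

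Section 4 rounds step sizes to a sparse grid. Similar discretizations usually lose an $\varepsilon$ in the guarantee, as in [2]. Here the loss is absorbed by the slack that large steps leave in the harmonic bound, a phenomenon familiar from Slavík's analysis of set cover [12].

## 2. The Model

### 2.1. Polymatroid Congestion Models

Let $R=\{1,\dots,m\}$ be the set of resources. Write $x(U)=\sum_{r\in U}x_r$, and let $\chi_r$ be the $r$-th unit vector. An *integral polymatroid rank function* is a monotone submodular function $f:2^R\to\mathbb N$ with $f(\emptyset)=0$. Put $\mathrm{rk}=f(R)$ and $d=\max_r f(\{r\})\le\mathrm{rk}$, and define

$$\mathbb P_f=\{\mathbf x\in\mathbb N^R : x(U)\le f(U)\ \text{for all }U\subseteq R\},\qquad \mathbb B_f=\{\mathbf x\in\mathbb P_f: x(R)=\mathrm{rk}\}.$$

The elements of $\mathbb B_f$ are called *bases*. Each player $i\in\{1,\dots,n\}$ chooses a base of a rank function $f_i$. The possible total loads are exactly the bases of $f=\sum_i f_i$ [11, Chapters 44 and 46], so, as in [7], we work with $f$ alone. Each resource has a non-decreasing cost function $c_r:\mathbb N\to\mathbb N$ with $c_r(0)=0$.

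### 2.2. Computing Minimum Cost Strategy Profiles

**Problem 1.** Find $\mathbf b\in\mathbb B_f$ minimizing $C(\mathbf b)=\sum_{r\in R}c_r(b_r)$.

Throughout, $\mathbf b^*$ is an optimal base and $H_k=\sum_{i=1}^k 1/i$, with $H_0=0$. Arithmetic operations and evaluations of $c_r$ take unit time. A *value query* returns $f(U)$ in time $Q$. Logarithms in running times are taken to be at least 1.

A *step* is a pair $(r,k)$ with $r\in R$ and an integer $k\ge1$. It is *feasible at* $\mathbf t$ if $\mathbf t+k\chi_r\in\mathbb P_f$. Its *cost* is $\Delta_{\mathbf t}(r,k)=c_r(t_r+k)-c_r(t_r)$, and its *price* is $\Delta_{\mathbf t}(r,k)/k$. Note that $\mathbb P_f$ is closed downwards in $\mathbb N^R$.

## 3. A logarithmic approximation

The algorithm raises a vector $\mathbf t$ of target loads by steps of minimum price. Upper bounds $t_r^{\max}$ record which loads have been ruled out.

**Definition 1.** Given $\mathbf t\in\mathbb N^R$, a *covering oracle* returns a base $\mathbf b\ge\mathbf t$, or correctly reports that there is none.

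> **Algorithm 1** (from [7])
>
> 1. Set $\mathbf t\leftarrow\mathbf 0$, and $t_r^{\max}\leftarrow\mathrm{rk}$ for all $r\in R$.
> 2. While $t(R)<\mathrm{rk}$:
>    - Choose a step $(r,k)$ of minimum price subject to $t_r+k\le t_r^{\max}$.
>    - If the oracle covers $\mathbf t+k\chi_r$, set $\mathbf t\leftarrow\mathbf t+k\chi_r$ and then $t_u^{\max}\leftarrow\min\{t_u^{\max},\,t_u+\mathrm{rk}-t(R)\}$ for all $u\in R$.
>    - Otherwise set $t_r^{\max}\leftarrow t_r+k-1$.
> 3. Return $\mathbf t$.

The algorithm in [7] returns the last base found by the oracle. This is the same vector, since that base dominates $\mathbf t$ and $t(R)=\mathrm{rk}$.

**Theorem 1.** *Given a covering oracle of complexity $T$, Algorithm 1 runs in time $O(m^2\mathrm{rk}^2+m\,\mathrm{rk}\,T)$ and returns a base $\mathbf b$ with*

$$C(\mathbf b)\le\sum_{r\in R}H_{b_r^*}\,c_r(b_r^*)\le H_d\,C(\mathbf b^*)\le H_{\mathrm{rk}}\,C(\mathbf b^*).$$

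The first lemma is the only place in the proof where submodularity is used.

**Lemma 1.** *For every $\mathbf t\in\mathbb P_f$ there is $\mathbf y\in\mathbb N^R$ with $y(R)\ge\mathrm{rk}-t(R)$ such that, whenever $y_r\ge1$, the step $(r,y_r)$ is feasible at $\mathbf t$ and $t_r+y_r\le b_r^*$.*

*Proof.* The slack $g(U)=f(U)-t(U)$ is non-negative and submodular. Hence it is subadditive: $g(U\cup V)\le g(U)+g(V)$.

Let $y_r$ be the largest integer in $[0,\max\{b_r^*-t_r,0\}]$ with $\mathbf t+y_r\chi_r\in\mathbb P_f$, and let $A=\{r: y_r<b_r^*-t_r\}$. For $r\in A$, the vector $\mathbf t+(y_r+1)\chi_r$ violates a constraint, so some set $U_r\ni r$ has $g(U_r)\le y_r$. The union $U=\bigcup_{r\in A}U_r$ contains $A$ and satisfies $g(U)\le y(A)$. Since $b^*(U)\le f(U)$, and $b_r^*-t_r\le y_r$ outside $A$,

$$\mathrm{rk}-t(R)=(b^*-t)(U)+(b^*-t)(R\setminus U)\le g(U)+y(R\setminus U)\le y(R).\qquad\square$$

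In particular, there is a feasible step at every $\mathbf t\in\mathbb P_f$ that is not a base. Repeating such steps leads to a base, so the oracle covers a vector exactly when it lies in $\mathbb P_f$.

**Lemma 2.** *Algorithm 1 returns a base after at most $m\,\mathrm{rk}$ iterations. Every accepted step has minimum price among the feasible steps.*

*Proof.* Throughout the run, $\mathbf t\in\mathbb P_f$, and every $\mathbf x\in\mathbb P_f$ with $\mathbf x\ge\mathbf t$ satisfies $\mathbf x\le\mathbf t^{\max}$. Indeed, the initial bounds and those set after an acceptance follow from $x(R)\le\mathrm{rk}$. The bound set after a rejection follows from downward closure.

Thus every feasible step is a candidate, and by Lemma 1 there is always a candidate. The non-negative integer $\sum_r(t_r^{\max}-t_r)$ starts at $m\,\mathrm{rk}$ and decreases in each iteration. $\square$

**Lemma 3.** *The output $\mathbf b$ satisfies $C(\mathbf b)\le\sum_r H_{b_r^*}c_r(b_r^*)$.*

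*Proof.* List the rk numbers $c_r(b_r^*)/i$, for $r\in R$ and $1\le i\le b_r^*$, in the order $q_1\ge\dots\ge q_{\mathrm{rk}}$. Their sum is the claimed bound.

Suppose that a step of size $k$ and price $\lambda$ is accepted at $\mathbf t$, and put $\nu=\mathrm{rk}-t(R)$. Take $\mathbf y$ from Lemma 1. If $y_r\ge1$, the step $(r,y_r)$ is feasible and costs at most $c_r(b_r^*)$. Lemma 2 therefore gives $\lambda\le c_r(b_r^*)/i$ for all $1\le i\le y_r$. So at least $y(R)\ge\nu$ entries of the list are at least $\lambda$, that is, $\lambda\le q_\nu$. The step costs

$$k\lambda\le q_\nu+q_{\nu-1}+\dots+q_{\nu-k+1}.$$

It lowers $\nu$ by $k$, so each entry of the list is charged exactly once. The costs of the accepted steps add up to $C(\mathbf b)$. $\square$

Each iteration scans at most $m\,\mathrm{rk}$ candidates and calls the oracle once, and $b_r^*\le d\le\mathrm{rk}$ for all $r$. Theorem 1 follows.

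**Remark 1.** In a matroid congestion game $d\le n$, so the ratio is at most $H_n$. This removes the additive $\log m$ between the upper and lower bounds discussed in [7, Remark 2].

## 4. Running time with a value oracle

Lemma 2 of [7] proposes a covering oracle with $T=O(mQ)$. It compares $t(U)$ with $f(U)$ only on the sets $U=\{1,\dots,i\}$. When it accepts, the $i$-th entry of the returned vector simplifies to $f(\{1,\dots,i\})-f(\{1,\dots,i-1\})$, whatever $\mathbf t$ is. Both parts fail for $R=\{1,2\}$:

- For $f(U)=|U\cap\{1\}|$, it accepts $(0,1)\notin\mathbb P_f$.
- For $f(U)=\min\{|U|,1\}$, $c_1(1)=2$ and $c_2(1)=1$, it makes the algorithm of [7] output $(1,0)$ at cost 2. The optimum is 1, and $H_{\mathrm{rk}}=1$.

No approximation algorithm can avoid the membership problem. Given $\mathbf t$ with $t(R)=\mathrm{rk}$, let $c_r(j)=0$ for $j\le t_r$ and $c_r(j)=1$ otherwise. Then the optimum is zero exactly when $\mathbf t\in\mathbb B_f$. We test membership with the following result, which uses Vaidya's cutting plane method [13]. It is stated in Section 14 of the full version of [9]; see also [5].

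**Property 1.** *An integer-valued submodular function on $s$ elements with absolute values at most $M$ can be minimized deterministically with $O(s^2\log(sM))$ evaluations and $O(s^{\omega+1}\log^{O(1)}(sM))$ arithmetic operations. Here $\omega<2.38$ is the matrix multiplication exponent.*

Let $\mathbf x\in\mathbb N^R$ with $x(R)\le\mathrm{rk}$. Since $f$ is monotone, $\mathbf x\in\mathbb P_f$ if and only if $f(U)-x(U)\ge0$ for all subsets $U$ of the support of $\mathbf x$. Property 1 decides this with $s\le\min\{m,\mathrm{rk}\}$ and $M=\mathrm{rk}$.

Algorithm 1 only needs such yes/no answers, so it can be run with $O(m^2\mathrm{rk}^2\log\mathrm{rk})$ value queries. To remove the logarithm we allow fewer step sizes and give large steps a small bonus. Define

$$K=\{\lceil 4\,\mathrm{rk}/i\rceil: i=1,\dots,4\,\mathrm{rk}\},\qquad \gamma(k)=k+\frac{k(k-1)}{2\,\mathrm{rk}}.$$

> **Algorithm 2**
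>
> 1. Set $\mathbf t\leftarrow\mathbf 0$ and $L\leftarrow R\times K$.
> 2. While $t(R)<\mathrm{rk}$:
>    - Choose $(r,k)\in L$ with $k\le\mathrm{rk}-t(R)$ minimizing $\Delta_{\mathbf t}(r,k)/\gamma(k)$.
>    - If $\mathbf t+k\chi_r\in\mathbb P_f$, set $\mathbf t\leftarrow\mathbf t+k\chi_r$. Otherwise delete $(r,k)$ from $L$.
> 3. Return $\mathbf t$.

**Theorem 2.** *Algorithm 2 is an $H_{\mathrm{rk}}$-approximation algorithm for Problem 1. It can be implemented deterministically with $O(m^2\mathrm{rk}^{3/2}\log\mathrm{rk})$ value queries and $O(m^3\mathrm{rk}^2)$ further arithmetic operations. In particular, if $Q\ge m$, it runs in time $O(m^2\mathrm{rk}^2Q)$.*

The condition $Q\ge m$ holds whenever the value oracle is charged for reading the incidence vector of its argument.

**Lemma 4.** *The set $K$ and the function $\gamma$ have the following properties.*

*(a) $|K|\le4\sqrt{\mathrm{rk}}+1$.*

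*(b) For every integer $1\le y\le\mathrm{rk}$, some $k\in K$ satisfies $k\le y\le\gamma(k)$.*

*(c) $\gamma(k)/\nu\le H_\nu-H_{\nu-k}$ for all integers $1\le k\le\nu\le\mathrm{rk}$.*

*Proof.* (a) At most $2\sqrt{\mathrm{rk}}$ indices satisfy $i\le2\sqrt{\mathrm{rk}}$. The other indices give values at most $\lceil2\sqrt{\mathrm{rk}}\rceil$.

(b) Take $i=\lceil4\,\mathrm{rk}/y\rceil$ and $k=\lceil4\,\mathrm{rk}/i\rceil\le y$. Then $4\,\mathrm{rk}/k\le i<4\,\mathrm{rk}/y+1$, which gives

$$y-k<\frac{ky}{4\,\mathrm{rk}}\le\frac k4.$$

If $y=k$, we are done. Otherwise $k>4$ and $y<5k/4\le2(k-1)$, so $y-k<k(k-1)/(2\,\mathrm{rk})$.

(c) Sum the inequality $\frac1{\nu-l}\ge\frac1\nu\left(1+\frac l{\mathrm{rk}}\right)$ over $l=0,\dots,k-1$. $\square$

*Proof of Theorem 2.* Since $\mathbf t$ only grows, a deleted step never becomes feasible again. Consider an iteration, put $\nu=\mathrm{rk}-t(R)\ge1$, and take $\mathbf y$ from Lemma 1. For each $r$ with $y_r\ge1$, choose $k_r\in K$ with $k_r\le y_r\le\gamma(k_r)$. The step $(r,k_r)$ is feasible and is therefore a candidate. So candidates exist, and the minimum ratio $\lambda\ge0$ satisfies

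$$\lambda y_r\le\lambda\gamma(k_r)\le\Delta_{\mathbf t}(r,k_r)\le c_r(b_r^*).$$

Summing over these $r$ gives $\lambda\nu\le C(\mathbf b^*)$. By Lemma 4(c), an accepted step of size $k$ costs

$$\lambda\gamma(k)\le(H_\nu-H_{\nu-k})\,C(\mathbf b^*).$$

These bounds telescope to $H_{\mathrm{rk}}C(\mathbf b^*)$.

There are at most rk acceptances and $m|K|$ deletions, hence $I=O(\mathrm{rk}+m\sqrt{\mathrm{rk}})$ iterations. Put $s=\min\{m,\mathrm{rk}\}$. Since $s^2\le m^2$ and $s^2\le m\,\mathrm{rk}$, we have $Is^2=O(m^2\mathrm{rk}^{3/2})$. By Property 1, the membership tests use $O(m^2\mathrm{rk}^{3/2}\log\mathrm{rk})$ value queries, each accompanied by $O(m)$ operations to evaluate $x(U)$. Since $s^{\omega-1}\le m\,\mathrm{rk}^{0.38}$, their remaining arithmetic takes $O(m^3\mathrm{rk}^{1.88}\log^{O(1)}\mathrm{rk})$ operations. Selecting the steps takes $O(Im|K|)=O(m^2\mathrm{rk}^{3/2})$ operations. All three operation counts are $O(m^3\mathrm{rk}^2)$. $\square$
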